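\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{How Fast Can Hierarchies for Semidefinite Optimization\\ in $C^*$-Algebras Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ko{\ss}mann, Schwonnek and Steinberg attach to any $n$ elements of a $C^*$-algebra an $n\times n$ semidefinite relaxation of optimization over its states. Their convergence theorem carries no rate. We study the smallest error that any choice of the $n$ elements can reach.

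We construct a single hierarchy whose error is exponentially small in $n$ at degenerate minima where Lasserre's hierarchy converges only polynomially. We then prove that no hierarchy achieves this in the worst case. For quartic objectives in $D\ge34$ variables the optimal error is $n^{-\Theta(1/D)}$, and the lower bound holds for arbitrary semidefinite relaxations. This makes Scheiderer's theorem on spectrahedral shadows quantitative. The analogous statement holds for multipartite Bell functionals. For the CHSH algebra with matrix coefficients we find the exact optimal rate $\Theta(n^{-2})$, whereas the NPA hierarchy has rate $\Theta(n^{-1})$.
\end{abstract}

\section{Introduction}

Lasserre's hierarchy \cite{Las} and the NPA hierarchy \cite{NPA} both replace the positive cone of a $C^*$-algebra by the sums of squares from a finite dimensional subspace. The relaxation theorem of Ko{\ss}mann, Schwonnek and Steinberg \cite{KSS} puts this in general form: a tuple $\gamma$ of $n$ algebra elements gives a semidefinite program (SDP) of size $n$ that bounds the original problem. They complement it with a qualitative convergence theorem, stated under density and strong duality assumptions. The elements of $\gamma$ need not be polynomials in the generators. This leads to the question of the present work: how small can the error be made with $n$ elements?

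The known rates concern polynomial $\gamma$. On the sphere and the cube, the error at degree $r$ is $O(r^{-2})$ \cite{FF,LS}, and this has recently been improved to the optimal $O(r^{-4})$ \cite{Blo}. In $D$ variables the latter means $O(n^{-4/D})$. Exponential or finite convergence is known when the Hessians at the minimizers are invertible \cite{BR,Nie}. On the noncommutative side, the degree of one party in a Bell scenario with binary outcomes can be kept fixed \cite{KLM}, but no NPA level is exact even in the CHSH scenario \cite{Cha,Pak}.

Much less is known for arbitrary $\gamma$. Scheiderer \cite{Sch} proved that no finite SDP describes the nonnegative quartics in three or more variables exactly. His theorem does not bound the error of an approximation. The lower bounds of Lee, Raghavendra and Steurer \cite{LRS} concern a growing number of variables. To our knowledge, an error $e^{-cn}$ had not been excluded for any fixed degree and number of variables. Ben-Tal and Nemirovski \cite{BTN} obtained exactly this behaviour when approximating the Lorentz cone by linear programs.

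We prove the following.
\begin{enumerate}
\item Every $C^*$-SDP over the states of a unital algebra has a convergent hierarchy, with no separability or duality assumption. Under strict feasibility the rate is polynomial (Theorem~\ref{thm:general}).
\item One fixed hierarchy on the cube has error $O(e^{-cn})$ for every polynomial whose minimizers are interior and have a positive definite leading form, of any degree (Theorem~\ref{thm:exp}). On some of these polynomials Lasserre's hierarchy converges only polynomially.
\item Every relaxation of size $n$ has error at least $c\,n^{-16/(D-29)}$ on some quartic in $D\ge34$ variables. A similar bound holds for Bell functionals of many parties (Theorem~\ref{thm:main}). This is our main theorem.
\item For CHSH functionals with matrix coefficients, the optimal error over all $\gamma$ is $\Theta(n^{-2})$ (Theorem~\ref{thm:chsh}).
\end{enumerate}
The first item is a short consequence of Dudley's theorem on polytopes, and the upper bounds in the last two use known techniques. The new ingredients are the construction in the second item and the lower bounds for arbitrary $\gamma$.

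\section{Preliminaries and introductory examples}\label{sec:prelim}

Let $\cA$ be a unital $C^*$-algebra and $\gamma=(\gamma_1,\dots,\gamma_n)\subset\cA$. As in \cite{KSS}, put
\[
Q_\gamma=\spn\{\gamma_i\gamma_j^*\},\qquad
\Sigma_\gamma=\Big\{\sum_{i,j}M_{ij}\gamma_i\gamma_j^*\ \Big|\ M\in M_n^+\Big\},
\]
where $M_n^+$ denotes the positive semidefinite $n\times n$ matrices. The cone $\Sigma_\gamma$ is closed. Indeed, we may assume that $\gamma$ is linearly independent, and then no nonzero $M\in M_n^+$ is mapped to $0$.

When $1\in Q_\gamma$, a \emph{pseudo-state} is a Hermitian functional $\omega$ on $Q_\gamma$ with $\omega(1)=1$ that is nonnegative on $\Sigma_\gamma$. The relaxation of \cite{KSS} replaces states by pseudo-states, which gives an $n\times n$ SDP.

\begin{example}[Density is not enough]
Take $\cA=C([0,1])$ and $\gamma=(1,x,\dots,x^r)$ with $r\ge1$, and minimize $(x-2)^2$. The minimum is $1$. Evaluation at $2$ is a pseudo-state, so the primal and the dual relaxation have value $0$ for every $r$. Yet the spans of these tuples have dense union. The convergence theorem in the September 2023 version of \cite{KSS} therefore needs a further hypothesis, and we shall not use it.
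\end{example}

Throughout, $q$ is a fixed positive definite quartic form on $\R^4$ that is not a sum of squares of polynomials. One obtains it by adding a small multiple of $|z|^4$ to the Choi--Lam form \cite{CL}, because the sums of squares of polynomials of degree at most two form a closed cone.

\begin{example}[A degenerate minimum]\label{ex:deg}
Let $f(x)=q(x-y)$ on $[0,1]^4$, with $y$ the centre. Level $r$ of Lasserre's hierarchy uses the monomials of degree at most $r$ and their products with $\sqrt{x_i(1-x_i)}$. Suppose $f+\eps\in\Sigma_\gamma$ with $0<\eps\le1$. Then $f+\eps=\|G\|^2$ for a vector valued function $G$, and by Markov's inequality the third derivatives of $G$ are $O(r^6)$ on $[\frac14,\frac34]^4$.

The function $\eps^{-1/2}G(y+\eps^{1/4}z)$ has squared norm $q(z)+1$ and third derivatives $O(\eps^{1/4}r^6)$. If $\eps^{1/4}r^6$ could tend to zero, then $q+1$ would be a sum of squares, and so would its top degree part $q$. Hence $\eps\ge cr^{-24}$, and the convergence is at best polynomial.
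\end{example}

This argument rests on bounds for derivatives, which a general $\gamma$ does not obey. We will see that its conclusion fails for general $\gamma$, even if one tuple has to serve for all $y$.

Section~\ref{sec:acc} defines the error of a relaxation and relates it to constrained programs. Section~\ref{sec:upper} contains the constructions. Section~\ref{sec:lower} proves the main lower bound, and Section~\ref{sec:chsh} determines the rate for CHSH.

\section{Accuracy of semidefinite optimization on $C^*$-algebras}\label{sec:acc}

\subsection{The error of a relaxation}

Let $\cF\subset\cA$ be a finite dimensional real space of selfadjoint elements with $1\in\cF$. It contains the objectives and constraints of interest.

\begin{definition}
The error of $\gamma$ on $\cF$ and the optimal error at size $n$ are
\[
e(\gamma,\cF)=\inf\{\eps\ge0\mid F+\eps\in\Sigma_\gamma\text{ for all }F\in\cF\text{ with }0\le F\le1\},\qquad
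e_n(\cF)=\inf_{|\gamma|\le n}e(\gamma,\cF).
\]
\end{definition}

If the error is finite, then $1\in\Sigma_\gamma$ and $\cF\subset Q_\gamma$. For $F_0,\dots,F_k\in\cF$ of norm at most one and $f\in\R^k$, consider the $C^*$-SDP
\begin{equation}\label{eq:sdp}
c(f)=\min\{\omega(F_0)\mid \omega\text{ a state},\ \omega(F_i)\le f_i\text{ for }1\le i\le k\}.
\end{equation}
We assume it is feasible, and write $c_\gamma(f)$ for the corresponding infimum over pseudo-states.

\begin{prop}\label{prop:value}
If $e(\gamma,\cF)<\eps$, then
\[
c(f+2\eps)-2\eps\le c_\gamma(f)\le c(f).
\]
Consequently $c_\gamma(f)\to c(f)$ whenever $e(\gamma,\cF)\to0$. If some state satisfies all constraints with slack $\sigma>0$, then $c(f)-c_\gamma(f)\le(2+4/\sigma)\eps$.

Conversely, if $1\in\gamma$, $\cF\subset Q_\gamma$ and $e(\gamma,\cF)>\eps\ge0$, then $\omega(F)<-\eps$ for some pseudo-state $\omega$ and some $F\in\cF$ with $0\le F\le1$.
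\end{prop}

\begin{proof}
Let $\omega$ be a pseudo-state. For $F$ in the unit ball of $\cF$, the definition applied to $(F-\lambda_{\min}(F))/2$ gives $\omega(F)\ge\lambda_{\min}(F)-2\eps$. By the minimax theorem there is a state $\omega'$ with $|\omega'(F)-\omega(F)|\le2\eps$ on the whole unit ball. This proves the inequalities. By weak$^*$ compactness of the state space, $c(f+t)\to c(f)$ as $t\downarrow0$, which proves convergence. Mixing $\omega'$ with the strictly feasible state, with weight $2\eps/(2\eps+\sigma)$ on the latter, restores feasibility and costs at most $4\eps/\sigma$.

For the converse, separate some $F+\eps\notin\Sigma_\gamma$ from this closed cone. Add a small multiple of a state to the separating functional and normalize.
\end{proof}

\subsection{Matrix coefficients}

Steering inequalities and extended nonlocal games \cite{JMRW} have objectives in $M_d\otimes\cA$. Let $\cF^{[d]}$ be the selfadjoint part of $M_d\otimes\spn_{\mathbb C}\cF$, and let $\gamma^{[d]}=(e_{a1}\otimes\gamma_i)_{a\le d,\,i\le n}$. The cone of $\gamma^{[d]}$ consists of the sums of elements $yy^*$ with $y\in M_d\otimes\spn\gamma$. We put
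\[
\hat e(\gamma,\cF)=\sup_d e(\gamma^{[d]},\cF^{[d]}),\qquad
\hat e_n(\cF)=\inf_{|\gamma|\le n}\hat e(\gamma,\cF)\ \ge\ e_n(\cF).
\]

\section{Finite dimensional relaxations with a rate}\label{sec:upper}

\subsection{Approximating the joint numerical range}

Let $\mathbb B$ be the unit ball of $\R^m$, $m\ge2$. Dudley \cite{Dud} showed that for a convex body $K\subset m\mathbb B$ and $0<\delta<1$ there is a polytope $P$ with $K\subset P\subset K+\delta\mathbb B$ and $O_m(\delta^{-(m-1)/2})$ facets.

\begin{theorem}[Convergence in every algebra]\label{thm:general}
Let $\dim\cF=m+1\ge3$. There are nested tuples $\gamma^{(n)}$ of size at most $n$ with $e(\gamma^{(n)},\cF)=O_m(n^{-2/(m-1)})$ as $n\to\infty$. In particular, their relaxations converge for every program \eqref{eq:sdp}.
\end{theorem}

\begin{proof}
Let $1,E_1,\dots,E_m$ be a basis of $\cF$. The joint numerical range $K=\{(\omega(E_i))_i\mid\omega\text{ a state}\}$ has interior points. By John's theorem the basis can be chosen so that $\mathbb B\subset K\subset m\mathbb B$. Let $\ell_j\ge0$ be the facet inequalities of $P$. Then $\ell_j(E)\ge0$ in $\cA$, and we let $\gamma$ consist of $1$ and the elements $\ell_j(E)^{1/2}$.

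If $\ell$ is affine and $0\le\ell(E)\le1$, then the gradient of $\ell$ has norm at most $1/2$. So $\ell+\delta\ge0$ on $P$. By Farkas' lemma, $\ell+\delta$ is a nonnegative combination of $1$ and the $\ell_j$. Hence $e(\gamma,\cF)\le\delta$. To obtain nested tuples, take unions over $\delta=4^{-1},4^{-2},\dots$; the size bounds form a geometric series.
\end{proof}

These tuples require knowledge of $K$. The next two constructions are explicit.

\subsection{Construction of an exponentially convergent hierarchy}

Call a polynomial $f$ \emph{definite} if its minimizers on $[0,1]^D$ are interior points and if, at each minimizer $y$, the lowest nonzero homogeneous part of $f(y+\cdot)-f(y)$ is positive definite. The degree $\nu$ of this part is arbitrary and may depend on $y$. Invertible Hessians correspond to $\nu=2$, and Example~\ref{ex:deg} has $\nu=4$.

We write $f$ as a telescoping sum of periodic functions. Periodicity lets a bounded number of elements per scale serve every position of the minimizer. The idea of such a folding comes from the lifts of regular polygons in \cite{BTN,FSP} and from the sawtooth expansion of $x^2$ used in \cite{Yar}.

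Fix an integer $a\ge3$ and put $h_j=a^{-2j}$. A \emph{$j$-cell} is a cube $g+h_j[0,1)^D$ with corner $g\in h_j\Z^D$. On it we use the local coordinate $t=(x-g)/h_j$. A polynomial $\sum_\alpha p_\alpha t^\alpha$ on a cell has \emph{weight} $\sum_\alpha|p_\alpha|$. It is \emph{dominated} if $p_0\ge\sum_{\alpha\ne0}|p_\alpha|$, and it is then a nonnegative combination of the functions $1\pm t^\alpha$.

For $L\ge1$ let $\mathcal U(a,L)$ be the set of nonnegative functions
\[
\mathbf 1_T\,\mathbf 1_S\,(1\pm t^\alpha)
\]
on $[0,1)^D$. Here $T\subset[0,1)^D$ is a $1$-cell and $|\alpha|\le a$. The set $S$ is the union of the $h_j\Z^D$-translates of a $(j+2)$-cell, for some $0\le j\le L$, and $t$ is the local coordinate on these cells. There are $O_{a,D}(L)$ such functions.

\begin{lemma}\label{lem:fold}
Let $f$ be definite with minimum $0$. There are $a\ge\deg f$ and $C$ such that, for every $L\ge1$, the function $f+Ch_L$ on $[0,1)^D$ is a nonnegative combination of $\mathcal U(a,L)$.
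\end{lemma}

\begin{proof}
We use the maximum norm. The minimizers are isolated, hence finite in number. There are $c,C_0,\rho_0>0$ with the following property. If $y$ is a minimizer, $\rho=|g-y|\le\rho_0$, $0<h\le1$ and $f(g+ht)=\sum_\alpha p_\alpha t^\alpha$, then
\begin{equation}\label{eq:local}
c\rho^\nu\le p_0\le C_0\rho^\nu,\qquad
\sum_{\alpha\neq0}|p_\alpha|\le C_0h(\rho+h)^{\nu-1}.
\end{equation}
When $h\le\rho/a$, the last sum is at most $C_02^{\nu-1}\rho^\nu/a$. We take $a$ large in terms of $f$.

Fix a minimizer $y$. Let $W_j$ be the cube formed by $(2a+1)^D$ of the $(j+1)$-cells, centred at the one containing $y$. Put $r_j=h_j/a$. Points of $W_j$ are within $2r_j$ of $y$, and all other points are at distance at least $r_j$. In particular $W_{j+1}\subset W_j$. The $h_j\Z^D$-translates of $W_j$ are disjoint.

Let $G_j$ be the $h_j\Z^D$-periodic function that equals $f$ on $W_j$ and equals $\frac c2r_j^\nu$ off the translates of $W_j$. By \eqref{eq:local}, it has weight at most $C_1r_j^\nu$ on every $(j+1)$-cell and every $(j+2)$-cell, where $C_1$ does not depend on $a$, $j$ or $y$.

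We claim that $G_j-G_{j+1}$ is dominated on every $(j+2)$-cell. Put $r=r_{j+1}$, so the cell has side $r/a$. Up to a period $h_j\Z^D$ there are three cases.
\begin{itemize}
\item The cell lies in $W_{j+1}$. Then the difference is zero.
\item The cell lies off the translates of $W_j$. Then $G_j$ is the constant $\frac c2a^{2\nu}r^\nu$, while $G_{j+1}$ has weight at most $C_1r^\nu$.
\item The cell lies in $W_j\setminus W_{j+1}$, so its corner has distance $\rho\ge r$ from $y$. Then $G_j=f$ has constant term at least $c\rho^\nu$, and its other terms have weight at most $C_02^{\nu-1}\rho^\nu/a$. Either $G_{j+1}$ is the constant $\frac c2r^\nu\le\frac c2\rho^\nu$, or the cell lies in a nontrivial translate of $W_{j+1}$. In the second event $\rho\ge h_{j+1}-2r=(a-2)r$, so $G_{j+1}$ has weight at most $C_1\rho^\nu/(a-2)^\nu$.
\end{itemize}
For large $a$ the claim holds in each case.

Since $r_L^\nu\le h_L$, the function $G_L+C_1h_L$ is dominated on every $(L+2)$-cell. For a $1$-cell $T\subset W_0$ we have
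\[
\mathbf 1_T(f+C_1h_L)=\sum_{j=0}^{L-1}\mathbf 1_T(G_j-G_{j+1})+\mathbf 1_T(G_L+C_1h_L).
\]
By periodicity and domination, every summand is a nonnegative combination of $\mathcal U(a,L)$.

Finally let $T$ lie outside the cubes $W_0$ of all minimizers. Then $f$ is dominated on each $2$-cell in $T$. If the corner is within $\rho_0$ of a minimizer, this follows from \eqref{eq:local}, because $\rho\ge1/a$ and $h_2=a^{-4}$. Otherwise the constant term is bounded below by a positive constant and the other terms are $O(h_2)$. So the functions with $j=0$ represent $\mathbf 1_T(f+C_1h_L)$.
\end{proof}

\begin{theorem}[Exponential convergence]\label{thm:exp}
There are nested tuples $\gamma^{(n)}\subset C([0,1]^D)$ of size at most $n$, depending only on $D$, with the following property. For every definite polynomial $f$ there are $c,C>0$ such that
\[
f-\min f+Ce^{-cn}\in\Sigma_{\gamma^{(n)}}\qquad\text{for all large }n.
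\]
\end{theorem}

\begin{proof}
To obtain continuous functions, put
\[
(Ju)(x)=\int_{[0,1)^D}u\big((1-h_L)x+h_Ls\big)\,ds .
\]
The map $J$ is positive and unital, and it sends bounded measurable functions on $[0,1)^D$ into $C([0,1]^D)$. Moreover $|x^\alpha-Jx^\alpha|\le ah_L$ for $|\alpha|\le a$. Let $\gamma(a,L)$ consist of the square roots of
\[
Ju\quad(u\in\mathcal U(a,L)),\qquad ah_L\pm(x^\alpha-Jx^\alpha)\quad(|\alpha|\le a).
\]
Its size is at most $N_aL$ for some $N_a$.

Let $f=\sum_\alpha f_\alpha x^\alpha$ be definite with minimum $0$, and take $a$ and $C$ from Lemma~\ref{lem:fold}. Then
\[
f+\Big(C+a\sum_\alpha|f_\alpha|\Big)h_L
=J(f+Ch_L)+\sum_\alpha|f_\alpha|\big(ah_L+\operatorname{sgn}(f_\alpha)(x^\alpha-Jx^\alpha)\big)
\]
lies in $\Sigma_{\gamma(a,L)}$.

Let $\gamma^{(n)}$ consist of $1$ and all $\gamma(a,2^i)$ with $a\ge3$, $i\ge0$ and $2^{a+i+1}N_a\le n$. Apart from $1$, it has at most $\sum_{a\ge3}2^{-a}n=n/4$ elements. For fixed $a$ and large $n$, it contains some $\gamma(a,L)$ with $L\ge2^{-a-2}n/N_a$. Since $h_L=a^{-2L}$, the theorem follows.
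\end{proof}

\subsection{Bell scenarios}

Consider $N\ge2$ parties. The first has finitely many measurements with finitely many outcomes, and each of the others has two binary measurements. The algebra is the full group algebra $\cA=C^*(H\times K)$. Here $H$ is a free product of finite cyclic groups, one for each measurement of the first party, and $K=(\Z_2*\Z_2)^{N-1}$.

Let $H_1\subset H$ be the union of the cyclic factors. Let $K_r\subset K$ consist of the elements whose components all have word length at most $r$. The space $\cF_{\rm Bell}$ of Bell functionals is the selfadjoint part of $\spn(H_1K_1)$.

We keep the first party at degree one, as in \cite{KLM}, and apply the kernel method of \cite{FF,LS,BR} to the others. A related dilation appears in \cite{Oza}.

\begin{prop}\label{prop:bell}
For $r\ge1$, the tuple $\gamma=H_1K_r$ has size $|H_1|(2r+1)^{N-1}$ and satisfies $\hat e(\gamma,\cF_{\rm Bell})=O(r^{-2})$. Hence $\hat e_n(\cF_{\rm Bell})=O(n^{-2/(N-1)})$.
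\end{prop}

\begin{proof}
The ball of radius $r$ in the Cayley graph of $\Z_2*\Z_2$ is a path with $2r+1$ vertices. Let $v\in\ell^2(K)$ be the tensor power of its positive unit eigenvector, and put $\varphi(g)=\sum_xv(x)v(xg)$. By symmetry, $\varphi$ equals $\cos(\pi/(2r+2))$ on each generator. It is a product over the parties, so $1-\varphi=O(r^{-2})$ on $K_1$.

Let $\omega$ be a Hermitian functional that is nonnegative on $\Sigma_{\gamma^{[d]}}$. Since $\gamma$ is closed under inverses, $\omega(y^*y)\ge0$ for $y\in M_d\otimes\spn\gamma$. For $h\in H_1H_1$ and $g\in K$ define
\[
\omega'(c\otimes hg)=\varphi(g)\,\omega(c\otimes hg),
\]
with value $0$ when $g\notin K_{2r}$. For a finite sum $y=\sum_{h\in H_1,\,g\in K}c_{hg}\otimes hg$ we get
\[
\omega'(y^*y)=\sum_{x\in K}\omega(y_x^*y_x)\ge0,\qquad
y_x=\sum_{h,g}v(xg)\,c_{hg}\otimes hxg .
\]
So these $y$ define a Hilbert space, on which $M_d$ and $K$ act by left multiplication.

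For a cyclic factor $Z$ of $H$, the closed span of $M_d\otimes ZK$ reduces this action. Let $Z$ act on that subspace by left multiplication, and trivially on its orthogonal complement. This is a unitary action that commutes with $M_d$ and $K$. We obtain a representation $\pi$ of $M_d\otimes\cA$ with $\langle1,\pi(F)1\rangle=\omega'(F)$ for $F\in\cF_{\rm Bell}^{[d]}$.

If $0\le F\le1$, it follows that $\omega'(F)\ge0$. The coefficients of $F$ have norm at most $1$. By Cauchy--Schwarz, $|\omega(c\otimes hg)|\le\|c\|\,\omega(1)$ for $hg\in\gamma$. Therefore
\[
\omega(F)\ge-|H_1|\sum_{g\in K_1}(1-\varphi(g))\,\omega(1).
\]
Since $\Sigma_{\gamma^{[d]}}$ is closed, the claim follows by separation.
\end{proof}

\section{Limits on the convergence of every hierarchy}\label{sec:lower}

By Theorem~\ref{thm:exp}, a translate of $q$ is not hard for general $\gamma$. We compose $q$ with a bilinear map instead. Averaging over the additional variables then turns an arbitrary certificate into a smooth one.

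The use of a form that is not a sum of squares as a local obstruction is due to Scheiderer \cite{Sch}. Composition with a gadget, in order to pass from degree bounds to size bounds, is the strategy of \cite{LRS}. The smoothing estimate is the classical $L^2$ estimate for projections; see \cite{Mat}.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms.

\subsection{Smooth factorizations}

The constant in the next lemma does not depend on the size of the matrices.

\begin{lemma}\label{lem:smooth}
For every $C_0$ there is $\delta_0>0$ with the following property. Let $A,B$ be $C^5$ maps from the closed unit ball of $\R^4$ to $M_n^+$. Let $\rho_A,\rho_B$ be positive definite with
\[
\pm\partial^\alpha A\le\rho_A,\qquad
\pm\partial^\alpha B\le\rho_B\quad(|\alpha|\le5),\qquad
\tr(\rho_A\rho_B)\le C_0 .
\]
If $\tr(A(s)B(t))=q(s-t)+\delta$ for all $s,t$, then $\delta\ge\delta_0$.
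\end{lemma}

\begin{proof}
Replace $A$ by $\rho_B^{1/2}A\rho_B^{1/2}$ and $B$ by $\rho_B^{-1/2}B\rho_B^{-1/2}$. Since $\pm X\le\rho$ implies $\|X\|_1\le\tr\rho$, we now have
\[
\|\partial^\alpha A\|_1\le C_0,\qquad\|\partial^\alpha B\|\le1\qquad(|\alpha|\le5).
\]
Taking $s=t$ shows $\delta\ge0$. Suppose there is a sequence of such data, of any sizes, with $\delta\to0$.

Fix $\eta>0$ and split
\[
B=S^2+R,\qquad S=B(B+\eta)^{-1/2},\qquad R=\eta B(B+\eta)^{-1}.
\]
Then $0\le R\le\eta$. The formula $(B+\eta)^{-1/2}=\pi^{-1}\int_0^\infty(B+\eta+\tau)^{-1}\tau^{-1/2}d\tau$ shows that the derivatives of $S$ and $R$ up to order five are bounded in operator norm in terms of $\eta$ alone.

\emph{The contribution of $R$ is small.} The function $\Phi(s,t)=\tr(A(s)R(t))$ is bounded in $C^5$ along the sequence, and
\[
0\le\Phi(s,t)\le q(s-t)+\delta,\qquad|\partial_s^\alpha\Phi|\le C_0\eta\quad(|\alpha|\le5).
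\]
Pass to a subsequence along which $\Phi\to\Phi_\infty$ in $C^4$. Then $0\le\Phi_\infty\le q(s-t)$. So the Taylor polynomial of order four of $\Phi_\infty$ at the origin is a quartic form $q_\eta$ with $0\le q_\eta(s,t)\le q(s-t)$ on $\R^8$.

For fixed $z$, the polynomial $t\mapsto q_\eta(t+z,t)$ is bounded and hence constant. Therefore $q_\eta(0,t)=q_\eta(-t,0)$. The right side involves only derivatives in $s$, so its coefficients have modulus at most $C_0\eta$.

\emph{The contribution of $S^2$ is a sum of squares.} Put $G(t)=A(0)^{1/2}S(t)$, so that
\[
\|G(t)\|_2^2=q(t)+\delta-\Phi(0,t).
\]
The third derivatives of $G$ are bounded in $\|\cdot\|_2$ in terms of $C_0$ and $\eta$. Let $G_2$ be the Taylor polynomial of order two of $G$ at $0$. For $|t|\le1$ and $0<\sigma\le1$,
\[
\sigma^{-2}\|G(\sigma t)-G_2(\sigma t)\|_2\le C(C_0,\eta)\,\sigma .
\]
The function $\sigma^{-4}\|G_2(\sigma t)\|_2^2$ is a sum of squares of real polynomials of degree at most two. Pass first along the subsequence and then let $\sigma\to0$. This shows that $q(t)-q_\eta(0,t)$ is a uniform limit of such sums on the unit ball, so it is a sum of squares.

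Letting $\eta\to0$ shows that $q$ is a sum of squares, which is a contradiction.
\end{proof}

\subsection{Arbitrary factorizations}

Let $p\ge15$ and put
\begin{align*}
X&=\{(u,v,z)\in\R^p\times\R^p\times\R^4\mid |u|,|v|\le1,\ |z|\le3\},\\
Y&=\{(U,W,w)\in\R^{4\times p}\times\R^{4\times p}\times\R^4\mid \|U\|_2,\|W\|_2\le1,\ |w|\le3\}.
\end{align*}
Each $y=(U,W,w)\in Y$ defines a nonnegative polynomial of degree four,
\[
f_y(u,v,z)=q(z+Uu+Wv-w).
\]

\begin{prop}\label{prop:fact}
Let $\eps\ge0$, and let $A\colon X\to M_n^+$ and $B\colon Y\to M_n^+$ be Borel maps with
\[
\tr(A(x)B(y))=f_y(x)+\eps\qquad(x\in X,\ y\in Y).
\]
Then $\eps\ge c_p\,n^{-8/(p-12)}$ for a constant $c_p>0$.
\end{prop}

\begin{proof}
Constants $C$ depend only on $p$ and $q$. We may take $n$ minimal for the given $\eps$. Put
\[
\lambda=n^{2/(p-12)},\qquad\delta=\lambda^4\eps .
\]
We have to bound $\delta$ from below, so we assume $\delta\le1$.

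\emph{Step 1: normalization.} Such rescalings are standard; compare \cite{BDP}. By minimality the ranges of the $A(x)$ span $\mathbb C^n$, and so do those of the $B(y)$. Some finite sum of matrices $B(y)$ is therefore positive definite, and it follows that $A$ is bounded.

The closed convex hull of $A(X)$ has an element of maximal determinant, which is positive definite. After a congruence of $A$ and the inverse congruence of $B$, this element is the identity. Differentiating the determinant towards $A(x)$, and pairing $B(y)$ with the identity, we find
\begin{equation}\label{eq:trace}
\tr A(x)\le n,\qquad\tr B(y)\le\sup_{x\in X}f_y(x)+\eps\le C .
\end{equation}

\emph{Step 2: averaging.} Extend $A$ and $B$ by zero. Let $u,v,U,W$ be independent and uniform on their unit balls. For fixed $(U,v)$ and $s,t\in\R^4$ put
\[
\bar A(s)=\E_u\,A(u,v,s-Uu),\qquad\bar B(t)=\E_W\,B(U,W,t+Wv).
\]
For these arguments $z+Uu+Wv-w=s-t$. Hence
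\begin{equation}\label{eq:avg}
\tr(\bar A(s)\bar B(t))\le q(s-t)+\eps,\qquad\text{with equality if }|s|,|t|\le2 .
\end{equation}

Let $\tilde A,\tilde B$ be the Fourier transforms of $A,B$ in the last variable. The Fourier transforms of $\bar A$ and $\bar B$ are
\[
\hat A(\xi)=\E_u\,e^{-i(U^T\xi)\cdot u}\tilde A(u,v,\xi),\qquad
\hat B(\xi)=\E_W\,e^{i(W^T\xi)\cdot v}\tilde B(U,W,\xi).
\]
For $\xi\neq0$, the random vector $U^T\xi\in\R^p$ has density at most $C|\xi|^{-p}$. Plancherel's theorem in $u$ gives
\[
\E_U\|\hat A(\xi)\|_2^2\le C|\xi|^{-p}\int\|\tilde A(u,v,\xi)\|_2^2\,du .
\]
For $\hat B$, use $W^T\xi/|\xi|$ as $p$ of the $4p$ orthonormal coordinates of $W$, and integrate out the others. This exhibits $\hat B(\xi)$ as the Fourier transform of a function on $\R^p$, evaluated at $-|\xi|v$. By Cauchy--Schwarz, the squared $L^2$ norm of that function is at most $C\int\|\tilde B\|_2^2\,dW$. The vector $|\xi|v$ has density at most $C|\xi|^{-p}$, so
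\[
\E_v\|\hat B(\xi)\|_2^2\le C|\xi|^{-p}\int\|\tilde B(U,W,\xi)\|_2^2\,dW .
\]

Multiply both estimates by $|\xi|^p$, integrate over $\xi$, and use Plancherel's theorem and \eqref{eq:trace}. By Markov's inequality we can then fix one pair $(U,v)$ with
\begin{equation}\label{eq:sob}
\int|\xi|^p\|\hat A(\xi)\|_2^2\,d\xi\le Cn^2,\qquad
\int|\xi|^p\|\hat B(\xi)\|_2^2\,d\xi\le C .
\end{equation}
Since $p>14$, the functions $\bar A,\bar B$ agree almost everywhere with $C^5$ functions. We pass to these. By continuity they remain positive semidefinite and satisfy \eqref{eq:avg} and the trace bounds in \eqref{eq:trace}.

\emph{Step 3: rescaling.} Put $A_\lambda(s)=\lambda^2\bar A(s/\lambda)$ and $B_\lambda(t)=\lambda^2\bar B(t/\lambda)$. Then
\[
\tr(A_\lambda(s)B_\lambda(t))\le q(s-t)+\delta ,
\]
with equality on the unit balls. Fix a real Schwartz function $k$ on $\R^4$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on the unit ball. For $|\alpha|\le5$, Cauchy--Schwarz and \eqref{eq:sob} give
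\[
\|\partial^\alpha(A_\lambda-k*A_\lambda)\|
\le C\lambda^2\int_{|\xi|\ge\lambda}\Big(\frac{|\xi|}\lambda\Big)^5\|\hat A(\xi)\|_2\,d\xi
\le C\lambda^{4-p/2}n=C\lambda^{-2}.
\]
In the same way, $\|\partial^\alpha(B_\lambda-k*B_\lambda)\|\le C\lambda^{-2}/n$. Define
\[
I_A=\int A_\lambda(s)(1+|s|)^{-9}ds,\qquad I_B=\int B_\lambda(t)(1+|t|)^{-9}dt .
\]
Because $A_\lambda\ge0$ and $k$ is a Schwartz function, $\pm\partial^\alpha(k*A_\lambda)\le CI_A$ on the unit ball. The same holds for $B_\lambda$ and $I_B$. So the derivative bounds of Lemma~\ref{lem:smooth} hold with
\[
\rho_A=C(I_A+\lambda^{-2}),\qquad\rho_B=C(I_B+\lambda^{-2}/n).
\]
We have $\tr(I_AI_B)\le C$, because $q$ has degree four and $\delta\le1$. By \eqref{eq:trace}, $\tr I_A\le C\lambda^2n$ and $\tr I_B\le C\lambda^2$. Hence $\tr(\rho_A\rho_B)\le C$. Lemma~\ref{lem:smooth} now bounds $\delta$ below by a positive constant.
\end{proof}

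\subsection{The optimal error}

We can now state the main theorem.

\begin{theorem}[Optimal relaxations]\label{thm:main}
The following hold for all large $n$, with constants $c,C>0$ that do not depend on $n$.
\begin{itemize}
\item[(i)] Let $\cF\subset C([0,1]^D)$ be the real polynomials of degree at most four, with $D\ge34$. Then
\[
c\,n^{-16/(D-29)}\le e_n(\cF)\le C\,n^{-2/D}.
\]
\item[(ii)] For $N\ge272$ parties with two binary measurements each,
\[
c\,n^{-256/(N-239)}\le e_n(\cF_{\rm Bell})\le C\,n^{-2/(N-1)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Laurent and Slot \cite{LS} prove that if $0\le f\le1$ on the cube, then $f+C/r^2$ lies in the preordering of the polynomials $x_i(1-x_i)$ truncated at degree $O(r)$. The constants depend only on $D$ and $\deg f$. Let $\gamma$ consist of the monomials of degree $O(r)$, multiplied by products of distinct factors $\sqrt{x_i(1-x_i)}$. Its size is $O(r^D)$, which gives the upper bound.

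For the lower bound, rescale the cube to $[-3,3]^D$ and put $p=\lfloor(D-4)/2\rfloor\ge15$. The cube contains $X$, with a spare coordinate set to zero if $D$ is odd. On the cube, $0\le f_y\le C$ for all $y\in Y$.

Suppose $|\gamma|\le n$ and $e(\gamma,\cF)<\eps$. Then $f_y+C\eps\in\Sigma_\gamma$. Let $B(y)$ be its positive semidefinite Gram matrix of least Hilbert--Schmidt norm. This depends semialgebraically on $y$ and is therefore Borel. With $A(x)_{ji}=\gamma_i(x)\overline{\gamma_j(x)}$, Proposition~\ref{prop:fact} applies. It remains to note that $8/(p-12)\le16/(D-29)$.

(ii) The upper bound is Proposition~\ref{prop:bell}. For the lower bound we use the description of full correlators by Werner and Wolf \cite{WW}, which we recall. Let $O_{l,0},O_{l,1}$ be the observables of party $l$, and put $O_s=\prod_lO_{l,s_l}$ for $s\in\{0,1\}^N$.

Measuring the GHZ state in the equatorial plane gives a continuous family of states with
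\[
\omega_{\phi,\theta}(O_s)=\cos(\phi+s\cdot\theta),\qquad(\phi,\theta)\in(\R/2\pi\Z)^{1+N}.
\]
Also $O_s=O_{(0,\dots,0)}\prod_l(O_{l,0}O_{l,1})^{s_l}$, and the unitaries $O_{l,0}O_{l,1}$ commute. So for real $\beta_s$,
\[
\Big\|\sum_s\beta_sO_s\Big\|\le\max_\theta\Big|\sum_s\beta_se^{is\cdot\theta}\Big|.
\]
Consequently a real combination of $1$ and the $O_s$ is positive as soon as it is nonnegative in all states $\omega_{\phi,\theta}$.

Put $D=\lfloor N/8\rfloor\ge34$, and label $8D$ of the parties by pairs $(i,k)$ with $i\le D$ and $k\le8$. The function
\[
\Pi=1-\cos\phi+\sum_i\sum_{k\le4<k'}\big(1-\cos(\phi+\theta_{ik}+\theta_{ik'})\big)
\]
vanishes exactly on the subtorus $T$ given by $\phi=0$ and $\theta_{ik}=-\theta_{ik'}=:t_i$ for $k\le4<k'$. It satisfies $\Pi\ge c\operatorname{dist}(\cdot,T)^2$.

Substituting $x_i=3\cos t_i$ turns $f_y$ into a real combination of the functions $\cos(m\cdot t)$ with $|m_i|\le4$. Each of these is the restriction to $T$ of some $\cos(\phi+s\cdot\theta)$. This extends $f_y$ to a function $g_y$ on the whole torus, with $g_y\ge-C\operatorname{dist}(\cdot,T)$.

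There is thus a constant $C'$ such that $g_y+\mu\Pi+C'/\mu\ge0$ for all $y$ and all $\mu\ge1$. The corresponding Bell functional satisfies $0\le F_y\le C\mu$.

If $e(\gamma,\cF_{\rm Bell})<\eps\le1$, then $F_y+C\mu\eps\in\Sigma_\gamma$. Let $B(y)$ be its least norm Gram matrix. Let $\omega_x$ be the state on $T$ with $t_i=\arccos(x_i/3)$ and any remaining angles zero, and put $A(x)_{ji}=\omega_x(\gamma_i\gamma_j^*)$. Then
\[
\tr(A(x)B(y))=f_y(x)+C'/\mu+C\mu\eps .
\]
With $\mu=\eps^{-1/2}$, Proposition~\ref{prop:fact} gives $\eps\ge c\,n^{-32/(D-29)}$. Finally, $D-29\ge(N-239)/8$.
\end{proof}

\begin{rem}[Arbitrary semidefinite relaxations]
The lower bounds do not require the relaxation to come from a tuple $\gamma$. Let a set of unital functionals on $\cF$ be an affine image of an affine slice of $M_n^+$. Suppose it contains all states, and that its elements are at least $-\eps$ on every $F\in\cF$ with $0\le F\le1$.

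We argue as in \cite{GPT}. After passing to a face of $M_n^+$, the slice contains a positive definite matrix. By SDP duality, every nonnegative affine function on the slice has the form $\tr(\,\cdot\,B)+b$ with $B\ge0$ and $b\ge0$. Apply this to the functions defined by $f_y+C\eps$, respectively $F_y+C\mu\eps$, and let $A(x)$ be a point of the slice above the state labelled by $x$. All choices can be made semialgebraically. So Proposition~\ref{prop:fact} applies with $n+1$ in place of $n$.
\end{rem}

\section{The exact rate for CHSH}\label{sec:chsh}

For two parties, Proposition~\ref{prop:bell} turns out to be optimal up to a constant factor. The reason is that $n$ elements cannot resolve many more than $n$ measurement angles. We quantify this by leverage scores, as they are used in matrix sparsification \cite{SS}.

We need one fact about unitaries. For finitely many matrices $X_i$ of the same size, there are $m$ and unitaries $u_i\in M_m$ with
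\begin{equation}\label{eq:free}
\Big\|\sum_iu_i\otimes X_i\Big\|\le3\max\Big\{\Big\|\sum_iX_iX_i^*\Big\|,\Big\|\sum_iX_i^*X_i\Big\|\Big\}^{1/2}.
\end{equation}
Indeed, Haagerup and Pisier \cite{HP} prove this with constant $2$ for the generators of a free group in the regular representation. Collins and Male \cite{CM} prove that for independent Haar unitaries the left side converges almost surely to its value for those generators as $m\to\infty$.

\begin{theorem}\label{thm:chsh}
Consider two parties. Let the first have at least two measurements, each with at least two outcomes, and let the second have two binary measurements. Then
\[
\hat e_n(\cF_{\rm Bell})=\Theta(n^{-2}),
\]
and the tuples $H_1K_r$ attain this rate. In the CHSH scenario, the NPA tuple of all words of length at most $r$ has size $n=\Theta(r^2)$ and error $\hat e=\Theta(n^{-1})$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:bell}.

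For the lower bound it suffices to treat CHSH. Coarse-graining two measurements of the first party embeds the CHSH algebra in $\cA$ and preserves Bell functionals. This embedding has a left inverse $*$-homomorphism, which maps $\gamma$ to a tuple of the same size and no larger error.

\emph{Test states.} Put $\sigma(\theta)=\cos\theta\,\sigma_z+\sin\theta\,\sigma_x$. Let $\pi_\theta$ represent the two observables of a party by $\sigma(0)$ and $\sigma(\theta)$. Every irreducible representation of the CHSH algebra is contained in some $\pi_\theta\otimes\pi_{\theta'}$ with $\theta,\theta'\in[0,\pi]$.

Let $|\gamma|=n$, $\ell=2^{20}n$, and $\theta_j=\pi j/\ell$ for $1\le j\le\ell$. In $M_2\otimes M_2\otimes\cA$ define
\[
\Delta_j=2-\sigma(0)\otimes1\otimes O_{1,0}-\sigma(\theta_j)\otimes1\otimes O_{1,1}.
\]
Define $\Delta'_k$ in the same way, using the second matrix factor and the second party.

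Under $\pi_\theta$, the two subtracted terms are reflections whose product has eigenvalues $e^{i(\pm\theta\pm\theta_j)}$. Their sum therefore has norm $2\cos((\theta-\theta_j)/2)$, and
\begin{equation}\label{eq:gap}
\pi_\theta(\Delta_j)\ge4\sin^2\frac{\theta-\theta_j}4\ge\frac{(\theta-\theta_j)^2}{\pi^2}.
\end{equation}
Let $\psi_{jk}$ be the vector state in $\pi_{\theta_j}\otimes\pi_{\theta_k}$ in which each party shares $(|00\rangle+|11\rangle)/\sqrt2$ with its matrix factor. Then $\psi_{jk}(\Delta_j)=\psi_{jk}(\Delta'_k)=0$.

\emph{Leverage scores.} Write $\tilde\gamma=\gamma^{[4]}$ and put
\[
B_{jk}=\big[\psi_{jk}(\tilde\gamma_a\tilde\gamma_b^*)\big]_{a,b}\in M_{4n}^+,\qquad
\Gamma_j=\sum_kB_{jk},\qquad\Lambda_k=\sum_jB_{jk}.
\]
Inverses are taken on supports. Let $\kappa=16n/\ell=2^{-16}$, and let $E$ be the set of pairs $(j,k)$ with
\[
\tr(\Gamma_j^{-1}B_{jk})\le\kappa\qquad\text{and}\qquad\tr(\Lambda_k^{-1}B_{jk})\le\kappa .
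\]
The first trace has sum at most $4n$ over $k$, and the second has sum at most $4n$ over $j$. So each condition excludes at most a quarter of the pairs, and $|E|\ge\ell^2/2$.

For $(j,k)\in E$ put $X_{jk}=e_{jk}\otimes\Gamma_j^{-1/2}B_{jk}\Lambda_k^{-1/2}$. From $B_{jk}\Lambda_k^{-1}B_{jk}\le\kappa B_{jk}$ we get $\sum_EX_{jk}X_{jk}^*\le\kappa$. Symmetrically, $\sum_EX_{jk}^*X_{jk}\le\kappa$. By \eqref{eq:free} there are unitaries $u_{jk}\in M_m$ such that
\[
T=\sum_{(j,k)\in E}u_{jk}\otimes X_{jk}\qquad\text{satisfies}\qquad\|T\|\le3\sqrt\kappa\le\tfrac1{64}.
\]
Put $u_{jk}=0$ for $(j,k)\notin E$.

\emph{A pseudo-state.} Index $\mathbb C^{2\ell}$ by $1,\dots,\ell,1',\dots,\ell'$. On $M_{2\ell}\otimes M_m\otimes(M_4\otimes\cA)$ define
\[
\omega(c\otimes x)=\sum_{j,k}\tr(Z_{jk}^Tc)\,\psi_{jk}(x),\qquad
Z_{jk}=(e_{jj}+e_{k'k'})\otimes1+64\,(e_{jk'}\otimes u_{jk}+e_{k'j}\otimes u_{jk}^*).
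\]
With $d=8\ell m$, the moment matrix of $\omega$ for $\gamma^{[d]}$ is $\sum_{j,k}Z_{jk}\otimes B_{jk}$. After reordering tensor factors, it equals
\[
G^{1/2}\begin{pmatrix}1&64T\\64T^*&1\end{pmatrix}G^{1/2}\ \ge0,\qquad
G=\Big(1_m\otimes\bigoplus_j\Gamma_j\Big)\oplus\Big(1_m\otimes\bigoplus_k\Lambda_k\Big).
\]
So $\omega$ is nonnegative on $\Sigma_{\gamma^{[d]}}$. Also $\omega(1)=2m\ell^2$.

\emph{A violated inequality.} With $\tau=\ell^{-2}$, consider the element of $\cF_{\rm Bell}^{[d]}$
\[
F=16\tau+\sum_je_{jj}\otimes1\otimes\Delta_j+\sum_ke_{k'k'}\otimes1\otimes\Delta'_k
-\tau\sum_{j,k}\big(e_{jk'}\otimes\bar u_{jk}+e_{k'j}\otimes\bar u_{jk}^{\,*}\big)\otimes1 .
\]
It satisfies $F\le16\tau+4+\tau\ell\le5$.

To see that $F\ge0$, take a vector with components $\xi_j,\xi'_k$ in the representation $\pi_\theta\otimes\pi_{\theta'}$. Put
\[
w_j=(\ell\theta/\pi-j)^2+16,\qquad w'_k=(\ell\theta'/\pi-k)^2+16 .
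\]
Comparison with an integral gives $\sum_j1/w_j\le\frac1{16}+\frac\pi4<1$, and likewise for $w'$. By \eqref{eq:gap} and Cauchy--Schwarz, the expectation of $F/\tau$ is at least
\[
\sum_jw_j\|\xi_j\|^2+\sum_kw'_k\|\xi'_k\|^2-2\sum_{j,k}\|\xi_j\|\|\xi'_k\|
\ \ge\ \Big(\sum_j\|\xi_j\|-\sum_k\|\xi'_k\|\Big)^2\ge0 .
\]

On the other hand, the terms with $\Delta_j$ and $\Delta'_k$ do not contribute to $\omega(F)$. Hence
\[
\frac{\omega(F)}{\omega(1)}=16\tau-\frac{128\,\tau m|E|}{2m\ell^2}\le-16\tau .
\]
Therefore $\hat e(\gamma,\cF_{\rm Bell})\ge\frac{16}5\ell^{-2}$, which is the required lower bound.

The size of $\gamma$ entered only through the ranks of $\Gamma_j$ and $\Lambda_k$. For the NPA tuple of level $r$ these ranks are at most $16(2r+1)$, because in each of the two sums the representation of one party is fixed. So we may take $\ell=O(r)$, and the error of the NPA tuple is at least $c\,r^{-2}$.
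\end{proof}

\section{Conclusion}

The freedom in choosing $\gamma$ has real value. It turns polynomial into exponential convergence at definite degenerate minima, and it doubles the exponent of the NPA hierarchy for CHSH with matrix coefficients. It also has a limit. In the worst case, for quartics in many variables or Bell functionals of many parties, no semidefinite relaxation improves the exponent of the standard hierarchies by more than an absolute factor.

We have found the exact exponent only in Theorem~\ref{thm:chsh}. For quartics, a factor of about four separates our lower bound from the rate $n^{-4/D}$ of \cite{Blo}. We do not know whether the error can be exponentially small for all quartics when $3\le D\le33$. Bell scenarios in which two parties go beyond two binary measurements are outside the scope of Proposition~\ref{prop:bell}. Their algebras fail the local lifting property \cite{Oza,Ioa,Roy}, and for them we have only the general bound of Theorem~\ref{thm:general}.

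\end{document}
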